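\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newenvironment{claim}{\par\smallskip\noindent{\bf Claim:}}{\par\smallskip}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Pot}{\mathcal{H}}
\newcommand{\Bal}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RT}{\mathtt{RT}}
\newcommand{\MP}{\mathtt{MP}}
\newcommand{\Val}{\mathtt{Val}}
\newcommand{\lVal}{\underline{\mathtt{Val}}}
\newcommand{\uVal}{\overline{\mathtt{Val}}}
\newcommand{\Cr}{\mathtt{Cr}}
\newcommand{\En}{\mathrm{En}}
\newcommand{\va}{\mathsf{a}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\vd}{\mathsf{d}}
\newcommand{\ve}{\mathsf{e}}

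\title{Beyond the Mean Payoff: Second-Order Terms in\\ Strongly-Connected Poorman-Bidding Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bidding game is played by moving a token along the edges of a graph, with an auction before every move to decide which of two players makes it. Under {\em poorman} bidding, the winning bid is lost to the bank. Avni, Henzinger, and Ibsen-Jensen proved that in a strongly-connected mean-payoff poorman game, the optimal payoff with a fraction $r$ of the money is the value $g(r)$ of the random-turn game with bias $r$. We sharpen this equivalence to second order. Fix a strongly-connected game and $r\in(0,1)$. For all but finitely many $r$, the optimal total payoff in $T$ rounds is $Tg(r)+c(r)\ln T+O(1)$, where $c(r)$ is the value of a second random-turn game. The deviation from $Tg(r)$ has order $\sqrt T$ if and only if $g$ is not differentiable at $r$. Otherwise it is $O(T^{1/6})$, and a game with eight vertices attains this exponent. For infinite duration, we show that with a fraction $r+\epsilon$ of the money, the least amount by which a player must be prepared to fall behind the rate $g(r)$ is $(A(r)+o(1))/\epsilon$ as $\epsilon\to0$, and we identify the constant $A(r)$.
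\end{abstract}

\section{Introduction}
Games on graphs are a standard model for an ongoing interaction between two parties with opposing goals. A token travels along the edges, and the path that it traces decides the outcome. In a {\em bidding game} \cite{LLPU96,LLPSU99}, each player owns a budget and every move is sold in a sealed-bid auction. The winner's bid goes to the opponent under {\em Richman} bidding and leaves the game under {\em poorman} bidding. We consider poorman bidding on strongly-connected graphs with weighted vertices. The {\em energy} of a finite play is the total weight that it collects. One player, Max, wants it to be high, and the other, Min, wants it to be low. Max's share of the money is called his {\em ratio}.

The main theorem of Avni, Henzinger, and Ibsen-Jensen \cite{AHI18} identifies the optimal long-run average weight. Replace the auctions by independent tosses of a coin that selects Max with probability $r$, and let $g(r)$ be the mean-payoff value of the resulting {\em random-turn game}. Then Max can secure an average of $g(r)$ with any ratio $r+\epsilon$, and Min can hold him to $g(r)$ when the ratio is $r-\epsilon$.

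This is a first-order statement, and it leaves two questions open. How much energy can Max secure in $T$ rounds with ratio exactly $r$? And in the infinite game, how far may he fall behind the promised rate when his surplus is $\epsilon$? We call the latter quantity the {\em credit} that he needs. The strategy of \cite{AHI18} needs credit $O(1/\epsilon)$, and by tuning $\epsilon$ one obtains the estimate $Tg(r)+O(\sqrt T)$ for the first question. We know of no sharper estimates for general strongly-connected games. In the random-turn game, the optimal expected energy after $T$ rounds is $Tg(r)+O(1)$, so one might expect the same under bidding. This already fails in very small games.

\begin{example}
\label{ex:streak}
Two advertisers bid daily for one slot, and Max earns a unit whenever he has held the slot on two consecutive days. The vertices $0,1,2$ record his current streak. From $i$ there are edges to $0$ and to $\min(i+1,2)$. Vertex $2$ has weight $1$ and the others have weight $0$. Here $g(r)=r^2$. We show that for every $r\in(0,1)$, the optimal energy in $T$ rounds is
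\[
r^2\,T+\tfrac14(1-r)^2\ln T+O(1).
\]
Thus Max's advantage from bidding, as compared with tossing coins, is unbounded.\hfill\qed
\end{example}

\begin{example}
\label{ex:pause}
Take vertices $\va,\vb,\vd$ with weights $2,-2,0$. Both $\va$ and $\vb$ have edges to all three vertices, and the only edge from $\vd$ leads to $\va$. A move to $\vd$ wastes a round, which suits Max exactly when the average is negative. One finds $g(r)=4r-2$ for $r\ge\frac12$ and $g(r)=(4r-2)/(1+r)$ for $r\le\frac12$, so $g$ has a corner at $\frac12$. With a fair coin, the optimal expected energy stays bounded. With equal budgets, we show that Max can secure an energy of order $\sqrt T$.\hfill\qed
\end{example}

Our main result (Theorem~\ref{thm:main}) covers every strongly-connected game and every fixed ratio $r\in(0,1)$. Write $\Val_T$ for the optimal energy in $T$ rounds. Then
\[
\Val_T-Tg(r)=
\begin{cases}
c(r)\ln T+O(1) & \text{for all but finitely many } r,\\
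\pm\Theta(\sqrt T) & \text{whenever $g$ is not differentiable at } r,\\
O(T^{1/6}) & \text{whenever $g$ is differentiable at } r.
\end{cases}
\]
The coefficient $c(r)$ is the value of a second random-turn game, which is played on the optimal edges of the first. The sign in the second line is that of the jump of $g'$. The exponent in the third line cannot be lowered: it is attained by a game with eight vertices (Theorem~\ref{thm:sixth}). For the infinite game we show, for every $r\in(0,1)$, that the optimal credit is $(A(r)+o(1))/\epsilon$, and we give an equation for $A(r)$ (Theorem~\ref{thm:credit}). This strengthens the theorem of \cite{AHI18} to an asymptotically optimal guarantee on every prefix of the play. All our strategies are deterministic and work however ties are broken.

Let us give some intuition. When $t$ rounds remain, the value as a function of the ratio $x$ is close to $tg(x)$, so a sensible bid shifts the ratio by about $1/t$. The two possible shifts cancel when they are weighted by $x$ and $1-x$. What remains is a second-order effect of size $1/t$, and these effects add up to a logarithm. At a corner of $g$ the curvature is concentrated in one point, and the effect is much larger. The exponent $1/6$ arises when $g$ has no corner, but a player wants to be in different parts of the graph on the two sides of $r$ and must pay to travel between them. The proofs turn these ideas into explicit functions of the vertex, the ratio, and the remaining time, from which the bids are read off.

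\paragraph*{Related work}
Lazarus et al.\ \cite{LLPU96,LLPSU99} introduced bidding games and solved them for reachability objectives. They also solved the poorman energy game on two vertices exactly; Theorem~\ref{thm:credit} extends the asymptotics of their formula to all strongly-connected graphs. Mean-payoff games were solved for Richman bidding in \cite{AHC19} and for poorman bidding in \cite{AHI18}. The latter result was extended to taxman bidding in \cite{AHZ19} and to all-pay bidding in \cite{AJZ21}, and both papers simplify the original proof. Further work treats partially-observable budgets \cite{AJZ23}, discrete bids \cite{AS25}, Richman games with turn-based vertices \cite{AH+26}, and the play that two optimal strategies generate \cite{AAE26}. To our knowledge, none of these gives second-order asymptotics for poorman games.

We borrow several ideas. Potentials, strengths, and the strategy in Section~\ref{sec:warm} come from \cite{AHI18}. A second optimality equation over the optimal actions of a first one is a familiar device for Markov decision processes \cite{Put05}. Bounding a monotone recursion by smooth functions with small correctors is a method from partial differential equations \cite{BS91,Eva89}, where the long-time behavior of rarefaction waves poses an analogous problem \cite{Har88}. The scale that leads to the exponent $1/6$ is analogous to the width of the inaction band in control with switching costs \cite{Dix91}. Our proofs do not rely on results from these analytic works.

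\section{Preliminaries}
A {\em game} is a triple $\G=\langle V,E,w\rangle$, where $\langle V,E\rangle$ is a finite directed graph and $w:V\to\R$. Throughout, the graph is strongly connected and every vertex $v$ has a non-empty set $N(v)$ of out-neighbors. Inequalities between vectors in $\R^V$ are coordinatewise, numbers are identified with constant vectors, and $\|\cdot\|$ is the maximum norm.

\paragraph{Strategies and plays}
In each round, the players simultaneously choose non-negative real bids within their budgets. The higher bidder pays his bid to the bank and moves the token to a neighbor. If Max and Min have budgets $B_1$ and $B_2$, the {\em ratio} is $B_1/(B_1+B_2)$. A {\em strategy} maps each history to a bid and a move. For a play $\pi$ that visits $v_0,v_1,\ldots$, the energy after $n$ rounds is $\En(\pi^n)=\sum_{j<n}w(v_j)$. A player {\em guarantees} a property if he has a strategy under which it holds for every behavior of the opponent and every resolution of ties.

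\begin{definition}({\bf Finite-horizon values})
For an initial vertex $v$ and ratio $r$, let $\lVal_T(v,r)$ be the supremum of all $z$ for which Max guarantees $\En(\pi^T)\ge z$. Let $\uVal_T(v,r)$ be the infimum of all $z$ for which Min guarantees $\En(\pi^T)\le z$. Clearly $\lVal_T\le\uVal_T$. An estimate stated for $\Val_T$ is asserted for both.
\end{definition}

\paragraph{Random-turn games}
For $x\in(0,1)$, the game $\RT^x(\G)$ has no budgets. In each round, independently, Max moves with probability $x$ and Min moves otherwise. We write $g(x)=\MP(\RT^x(\G))$ for the optimal expectation of $\liminf_n\En(\pi^n)/n$. The result that we refine is the following.

\begin{theorem}[\cite{AHI18}]
\label{thm:AHI}
In a strongly-connected poorman game, Max guarantees $\liminf_n\En(\pi^n)/n\ge g(r)$ if the ratio exceeds $r$, and Min guarantees $\liminf_n\En(\pi^n)/n\le g(r)$ if the ratio is below $r$.
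\end{theorem}

\begin{definition}({\bf Credit})
Let $\Cr(v,r,\epsilon)$ be the infimum of all $z$ such that, from $v$ and with ratio $r+\epsilon$, Max guarantees that $\En(\pi^n)\ge ng(r)-z$ for all $n$.
\end{definition}

\paragraph{Potentials and strengths}
For $h\in\R^V$, let
\[
F_xh(v)=x\max_{u\in N(v)}h(u)+(1-x)\min_{u\in N(v)}h(u),\qquad
s_h(v)=\max_{u\in N(v)}h(u)-\min_{u\in N(v)}h(u).
\]
We call $s_h(v)$ the {\em strength} of $v$. Note that $F_xh=F_ph+(x-p)s_h$. A {\em potential} for $x$ is a solution of $h+g(x)=w+F_xh$. Fix a vertex $v_*$, and let $\Pot(x)$ be the set of potentials with $h(v_*)=0$. This set may have more than one element.

\begin{lemma}
\label{lem:basic}
Let $x\in(0,1)$, $f\in\R^V$, and $c\in\R$.
\begin{enumerate}
\item[(a)] If $\|f-F_xf\|\le W$, then $\max f-\min f\le W|V|(1-x)^{-|V|}$.
\item[(b)] If $f+c\le w+F_xf$, then $c\le g(x)$. The same holds with both inequalities reversed.
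\item[(c)] $\Pot(x)$ is non-empty and compact. On compact subintervals of $(0,1)$, the sets $\Pot(x)$ are uniformly bounded and $g$ is Lipschitz.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $M=\max f$. For $u\in N(v)$ we have $(1-x)(M-f(u))\le M-F_xf(v)\le M-f(v)+W$. Apply this along shortest paths from a maximizer of $f$.

(b) If Max always moves to a neighbor that maximizes $f$, then $\En(\pi^n)+f(v_n)-cn$ is a submartingale with bounded increments in $\RT^x(\G)$. So the payoff is almost surely at least $c$. The other direction is symmetric.

(c) For $\lambda\in(0,1)$, the contraction $f\mapsto w+\lambda F_xf$ has a fixed point $f_\lambda$. It satisfies $(1-\lambda)\|f_\lambda\|\le\|w\|$, hence $\|f_\lambda-F_xf_\lambda\|\le2\|w\|$. By (a), the pair $(f_\lambda-f_\lambda(v_*),(1-\lambda)f_\lambda(v_*))$ has a limit point $(h,c)$ as $\lambda\to1$. Then $h+c=w+F_xh$, and $c=g(x)$ by (b). The set $\Pot(x)$ is closed, and (a) gives the uniform bound. Finally, for $p<x$ and $h\in\Pot(p)$, part (b) gives $0\le g(x)-g(p)\le(x-p)\|s_h\|$.
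\end{proof}

\paragraph{Conventions}
The {\em dual} game is obtained by negating the weights and exchanging the players. This replaces a ratio $x$ by $1-x$, the value $g(x)$ by $-g(x)$, and a potential $h$ by $-h$. Guarantees for Max in the dual game are guarantees for Min in $\G$.

A game is {\em trivial} if all its cycles have the same mean weight. Then $g$ is constant and every play has $\En(\pi^n)=ng+O(1)$. In the lemmas below we assume that $\G$ is not trivial. Every potential then has a vertex of positive strength, since $s_h=0$ would give $w(v)-g(x)=h(v)-h(u)$ on every edge $\langle v,u\rangle$.

Once $r$ is fixed, we write $q=r(1-r)$ and, unless stated otherwise, $y=x-r$. Constants in asymptotic notation may depend on $\G$ and $r$, and are uniform in $v$ and $x$.

\section{Finite-Horizon Poorman Games}
We first recover the $O(\sqrt T)$ estimate. It allows us to confine the finer analysis to ratios close to $r$. We then develop two tools, one for constructing strategies and one for choosing potentials, and apply them to the three cases of the main theorem.

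\subsection{Warm up: a coarse estimate}
\label{sec:warm}
It is convenient to describe a bid by its effect on the ratio. For a ratio $x$ and a {\em step} $\delta\ge0$, let
\[
x_-=x-(1-x)\delta,\qquad x_+=x+x\delta.
\]
Thus $x_+-x_-=\delta$ and $x\cdot x_-+(1-x)\cdot x_+=x$. This is the relation between neighboring thresholds in \cite{LLPSU99}.

\begin{lemma}
\label{lem:bid}
If the ratio is at least $x$ and $x_->0$, then Max has a legal bid after which the ratio is at least $x_-$ if he wins and at least $x_+$ if he loses. Dually, if the ratio is at most $x$ and $x_+<1$, then Min has a legal bid after which the ratio is at most $x_+$ if Min wins and at most $x_-$ if Max wins.
\end{lemma}
\begin{proof}
Scale the budgets so that Max has $x$ and Min has at most $1-x$. Max bids $b=\delta/(1+\delta)$. If he wins, the ratio is at least $(x-b)/(1-b)=x_-$; since $x_->0$, the bid is legal. If he loses, Min pays at least $b$, and the ratio is at least $x/(1-b)=x_+$.
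\end{proof}

The next lemma is the argument of \cite{AHI18} in a different parametrization.

\begin{lemma}
\label{lem:coarse}
Let $0<p<x<1$, $h\in\Pot(p)$, and $S>\max h-\min h$. With ratio at least $x$, Max guarantees that $\En(\pi^n)\ge ng(p)-S/(x-p)-S$ for all $n$. Consequently, for each $t$ he guarantees $\En(\pi^t)\ge tg(x)-O(\sqrt t)$, uniformly for $x$ in a compact subinterval of $(0,1)$.
\end{lemma}
\begin{proof}
Let $f(z)=p+S/z$. Max maintains a number $z>0$, initially $S/(x-p)$, such that the ratio is at least $f(z)$. Since ratios are at most $1$, this forces $z>S$. At a vertex $v$ with $s=s_h(v)$, he applies Lemma~\ref{lem:bid} at $f(z)$ with the step $\delta$ given by $f(z)(1+\delta)=f(z-ps)$. If he loses, he replaces $z$ by $z-ps>0$. If he wins, he moves to a neighbor that maximizes $h$ and replaces $z$ by $z+(1-p)s$. The bid is legal and the invariant is maintained provided that
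\[
f(z)-(1-f(z))\delta\ge f(z+(1-p)s).
\]
This is clear for $s=0$. For $s>0$ it rearranges to $p(1-p)s\le z(f(z)-p)=S$, which is true.

When the token moves from $v$ to $u$, the potential equation shows that $z$ changes by at most $w(v)-g(p)+h(u)-h(v)$. Summing, and using $z>0$, gives the first assertion. For the second, take $p=x-t^{-1/2}$ for large $t$ and use Lemma~\ref{lem:basic}(c).
\end{proof}

\subsection{From functions to strategies}
Fix $r$ and $\theta>0$ with $I=[r-2\theta,r+2\theta]\subset(0,1)$. Consider bounded functions $L_t:V\times I\to\R$, defined for all large $t$. We think of $L_t(v,x)$ as the energy that Max promises to collect in the remaining $t$ rounds. The family is {\em sound} at $(t,v,x)$ if there is a step $\delta\ge0$ with $x_\pm\in I$ and
\[
L_{t+1}(v,x)\le w(v)+\min\Big\{\max_{u\in N(v)}L_t(u,x_-),\ \min_{u\in N(v)}L_t(u,x_+)\Big\}.
\]

\begin{lemma}
\label{lem:compare}
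Suppose there is $\beta>0$ such that, for all large $t$ and all $v$,
\begin{enumerate}
\item[(i)] the family is sound at $(t,v,x)$ whenever $|y|\le\theta$, and
\item[(ii)] $L_t(v,x)\le t(g(x)-\beta)$ whenever $\theta<|y|\le2\theta$.
\end{enumerate}
Then $\lVal_T(v,r)\ge L_T(v,r)-O(1)$.
\end{lemma}
\begin{proof}
Choose $t_0$ so that for $t\ge t_0$ the hypotheses hold and the error in Lemma~\ref{lem:coarse} is at most $\beta t$ on $I$. We show by induction that for $t\ge t_0$ and $x\in I$, from $v$ and with ratio at least $x$, Max guarantees an energy of $L_t(v,x)-C$ in $t$ rounds. For $t=t_0$ this holds for a large constant $C\ge0$, even if he always bids $0$. In the inductive step he uses (i) and Lemma~\ref{lem:bid} if $|y|\le\theta$, and (ii) and Lemma~\ref{lem:coarse} otherwise.
\end{proof}

To verify soundness, we choose a step that makes Max indifferent between winning and losing.

\begin{lemma}
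\label{lem:balance}
Fix $v$, $x$, and $C,m>0$. Suppose that on $[x-2C/m,x+2C/m]\subset(0,1)$ we have $L(u,\cdot)=\Phi+H(u,\cdot)$ for all $u\in N(v)$. Assume that $\Phi$ is twice continuously differentiable with $\Phi'\ge m$, and that $H(u,\cdot)$ is continuous with $|H|\le C$. Then there is $\delta\in[0,2C/m]$ for which
\[
\Bal L(v,x):=\max_{u\in N(v)}L(u,x_-)=\min_{u\in N(v)}L(u,x_+).
\]
Moreover, with $H^+=\max_{u\in N(v)}H(u,x_-)$ and $H^-=\min_{u\in N(v)}H(u,x_+)$, there are $\xi,\xi'\in[x_-,x_+]$ such that
\begin{align}
\Phi'(\xi)\,\delta&=H^+-H^-,\label{eq:step}\\
\Bal L(v,x)&=\Phi(x)+\tfrac12x(1-x)\Phi''(\xi')\delta^2+xH^++(1-x)H^-.\label{eq:expand}
\end{align}
\end{lemma}
\begin{proof}
The quantity $\Phi(x_-)+H^+-\Phi(x_+)-H^-$ is continuous in $\delta$, non-negative at $0$, and non-positive at $2C/m$. Let $\delta$ be a zero. The mean value theorem gives (\ref{eq:step}). Next, write $\Bal L(v,x)=x(\Phi(x_-)+H^+)+(1-x)(\Phi(x_+)+H^-)$ and expand $\Phi$ around $x$. The linear terms cancel. The remainders sum to $\frac12x(1-x)\delta^2$ times a convex combination of two values of $\Phi''$, which gives (\ref{eq:expand}).
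\end{proof}

We refer to the second summand in (\ref{eq:expand}) as the {\em curvature term}.

\subsection{Potentials and the second random-turn game}
Let $h\in\Pot(r)$. Let $N_h^+(v)$ and $N_h^-(v)$ be the sets of neighbors of $v$ that maximize and minimize $h$, and define
\[
F_{r,h}k(v)=r\max_{u\in N^+_h(v)}k(u)+(1-r)\min_{u\in N^-_h(v)}k(u).
\]
This operator describes a second random-turn game, in which each player may use only the moves that are best for him according to $h$. For all $f$ close enough to $h$ we have
\begin{equation}
\label{eq:local}
F_rf=F_rh+F_{r,h}(f-h).
\end{equation}
The second game need not be strongly connected, so its value may depend on the initial vertex. The next lemma overcomes this by choosing $h$ appropriately. It allows the weights of the second game to depend on $h$.

\begin{lemma}
\label{lem:select}
Let $\rho,\sigma:\Pot(r)\to\R^V$ be continuous, with $|\rho|\le C\sigma$ for some $C>0$. Then there are $h\in\Pot(r)$, $k\in\R^V$, and $c\in\R$ such that $k+c\,\sigma(h)=\rho(h)+F_{r,h}k$.
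\end{lemma}
\begin{proof}
Shift the weights so that $g(r)=0$. By Tietze's theorem and truncation, extend $\rho$ and $\sigma$ to bounded continuous maps on $\{f:f(v_*)=0\}$ that still satisfy $|\rho|\le C\sigma$. Extend them to $\R^V$ by invariance under adding constants. Let $[z]$ denote the point of $[-C,C]$ nearest to $z$. Let $W$ bound $\|w\|+\|\rho-c\sigma\|$ for $|c|\le C$. For $\epsilon,\lambda\in(0,1)$, the map
\[
(f,c)\mapsto\Big(w+\epsilon\big(\rho(f)-c\sigma(f)\big)+\lambda F_rf,\ \ \big[c+(1-\lambda)f(v_*)\big]\Big)
\]
sends $\{\|f\|\le W/(1-\lambda)\}\times[-C,C]$ continuously to itself. By Brouwer's theorem it has a fixed point. There $\|f-F_rf\|\le2W$, so by Lemma~\ref{lem:basic}(a), $f-f(v_*)$ is bounded independently of $\epsilon$ and $\lambda$. Let $(f_\epsilon,z,c_\epsilon)$ be a limit point of $(f-f(v_*),(1-\lambda)f(v_*),c)$ as $\lambda\to1$. Then
\[
f_\epsilon+z=w+\epsilon\big(\rho(f_\epsilon)-c_\epsilon\sigma(f_\epsilon)\big)+F_rf_\epsilon,\qquad c_\epsilon=[c_\epsilon+z].
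\]
If $z>0$, then $c_\epsilon=C$, so $f_\epsilon+z\le w+F_rf_\epsilon$, contrary to Lemma~\ref{lem:basic}(b). The case $z<0$ is symmetric. Hence $z=0$.

Now let $\epsilon\to0$ along a sequence on which $f_\epsilon\to h$ and $c_\epsilon\to c$. Then $h\in\Pot(r)$. By (\ref{eq:local}), for small $\epsilon$ in the sequence, $k_\epsilon=(f_\epsilon-h)/\epsilon$ satisfies $k_\epsilon-F_{r,h}k_\epsilon=\rho(f_\epsilon)-c_\epsilon\sigma(f_\epsilon)$. The image of $k\mapsto k-F_{r,h}k$ is a finite union of polyhedral cones, so it is closed. It therefore contains $\rho(h)-c\sigma(h)$.
\end{proof}

Vertices of strength $0$ need some care. The following lemma transfers slack to them from the other vertices.

\begin{lemma}
\label{lem:strict}
Let $h\in\Pot(r)$, and let $\rho\in\R^V$ vanish wherever $s_h$ does. Suppose $k\le\rho+F_{r,h}k$, with strict inequality wherever $s_h>0$. Then $k'+c\le\rho+F_{r,h}k'$ for some $k'\in\R^V$ and $c>0$. Dually, if $k\ge\rho+F_{r,h}k$ with strict inequality wherever $s_h>0$, then $k'-c\ge\rho+F_{r,h}k'$ for some $k'$ and $c>0$.
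\end{lemma}
\begin{proof}
Let $k_0=k$ and $k_{j+1}=\rho+F_{r,h}k_j$. This sequence is non-decreasing. Let $U$ be the set of vertices at which it is constant, and suppose $U\ne\emptyset$. Every $v\in U$ has $s_h(v)=0$, so $N_h^\pm(v)=N(v)$ and $k(v)=F_rk_j(v)$ for all $j$. Hence $\max_{N(v)}k_j$ does not depend on $j$, and every neighbor of $v$ that maximizes $k$ lies in $U$.

Let $U'$ be the set of maximizers of $k$ within $U$. For $v\in U'$ we get $\max_{N(v)}k\le k(v)=F_rk(v)$. So $k$ equals $k(v)$ on all of $N(v)$, and $N(v)\subseteq U'$. By strong connectivity $U'=V$. Then $s_h=0$, a contradiction.

Thus $U=\emptyset$, and $k_j\ge k+jc$ for some $j\ge1$ and $c>0$. The vector $k'=\max_{0\le i<j}(k_i-ic)$ satisfies $\rho+F_{r,h}k'\ge\max_{0\le i<j}(k_{i+1}-ic)\ge k'+c$.
\end{proof}

We turn to the dependence of potentials on the ratio.

\begin{definition}({\bf Branch})
A {\em branch} through $h\in\Pot(r)$ is a smooth map $x\mapsto h_x\in\Pot(x)$, defined near $r$, such that $h_r=h$ and the sets $N^\pm_{h_x}(v)$ do not depend on $x$. We write $\dot s_h$ for the derivative of $s_{h_x}$ at $x=r$.
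\end{definition}

If a branch exists, then the potential equation shows that $g$ is smooth near $r$.

\begin{lemma}
\label{lem:branch}
\begin{enumerate}
\item[(a)] For every $r\in(0,1)$, on a closed one-sided neighborhood on each side of $r$, the function $g$ and a suitable choice of $h_x\in\Pot(x)$ are rational functions of $x$ without poles. The one-sided derivatives $g'_-(r)$ and $g'_+(r)$ are positive.
\item[(b)] There is a finite set $X\subset(0,1)$ such that for $r\notin X$, one can choose a branch through each $h\in\Pot(r)$ so that $\dot s_h$ is continuous in $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a total preorder $\preceq$ on $V$, choose a greatest neighbor $v^+$ and a least neighbor $v^-$ of each $v$. Let $P_\preceq(x)$ be the set of pairs $(h,c)$ that satisfy
\[
h(v_*)=0,\qquad h(u)\le h(u')\ \text{ for } u\preceq u',\qquad h(v)+c=w(v)+xh(v^+)+(1-x)h(v^-)\ \text{ for } v\in V.
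\]
By Lemma~\ref{lem:basic}, these sets are polytopes whose union is $\Pot(x)\times\{g(x)\}$. Collect the constraints of all preorders in one augmented matrix, whose entries are affine in $x$. Let $X$ consist of the roots in $(0,1)$ of those minors that are not identically zero.

Let $J$ be a component of $(0,1)\setminus X$, and let $x_0\in J$. An extreme point of $P_\preceq(x_0)$ solves a non-singular square subsystem. By Cramer's rule it extends to a rational function $z(x)$ on $J$. The slack of any constraint at $z(x)$ is zero or, up to sign, a quotient of two minors. So its sign is constant on $J$, and $z(x)\in P_\preceq(x)$ for all $x\in J$. By Lemma~\ref{lem:basic}(c), $z$ has no pole at an endpoint of $J$ that lies in $(0,1)$, and by continuity it gives a potential there too. This proves the first sentence of (a).

Let $h_x$ be the choice to the right of $r$, with value $h$ and right derivative $\dot h$ at $r$. Differentiating the potential equation with the help of (\ref{eq:local}) gives $\dot h+g'_+(r)=s_h+F_{r,h}\dot h$. Lemma~\ref{lem:strict}, with $\rho=s_h$ and $k=0$, gives $k'+c\le s_h+F_{r,h}k'$ with $c>0$. Comparing the two at a vertex that maximizes $k'-\dot h$ yields $g'_+(r)\ge c$. Duality gives $g'_-(r)>0$.

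For (b), let $r\in J$. The intersection of $P_\preceq(r)$ and $P_{\preceq'}(r)$ is obtained from either polytope by turning some inequalities into equalities, so it is a face of both. These polytopes and their faces thus form a polytopal complex. Every such complex has a triangulation whose nodes are extreme points of its polytopes \cite[Chapter~2]{RS72}. Write $(h,g(r))=\sum_j\lambda_jz_j(r)$ in barycentric coordinates in a simplex contained in some $P_\preceq(r)$. Define $h_x$ by $(h_x,g(x))=\sum_j\lambda_jz_j(x)\in P_\preceq(x)$; this does not depend on the choice of simplex. For $u\preceq u'$, the contribution of each $z_j$ to $h_x(u')-h_x(u)$ is either zero throughout $J$ or positive throughout $J$. So $h_x$ is a branch. Finally, $\dot s_h$ is affine in $h$ on each closed simplex, hence continuous.
\end{proof}

\subsection{The logarithmic term}
Given a branch through $h\in\Pot(r)$, we equip the second random-turn game with the weights
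\begin{equation}
\label{eq:rho}
\rho_h(v)=q\left(\frac{g''(r)\,s_h(v)^2}{2g'(r)^2}-\frac{s_h(v)\,\dot s_h(v)}{g'(r)}\right).
\end{equation}

\begin{lemma}
\label{lem:log}
Suppose there is a branch through $h\in\Pot(r)$, and $k+c=\rho_h+F_{r,h}k$ for some $k\in\R^V$ and $c\in\R$. Then $\Val_T(v,r)=Tg(r)+c\ln T+O(1)$ for every $v$.
\end{lemma}
\begin{proof}
Passing to the dual game preserves $g'$ and $s_h$, and negates $g''$ and $\dot s_h$. So the hypothesis holds there with $-h$, $-k$, and $-c$, and it suffices to bound $\lVal_T$ from below. Let $\gamma(x)=g(x)-y^4$ and
\[
L_t(v,x)=\underbrace{t\gamma(x)+c\ln t+t^{-1/4}}_{\Phi(x)}\ +\ \underbrace{h_x(v)+k(v)/t}_{H(v,x)}.
\]
Choose $\theta$ so that the branch is defined on $I$ and $\gamma'\ge g'(r)/2>0$ there. Condition (ii) of Lemma~\ref{lem:compare} holds because of the term $-y^4$.

For (i), let $|y|\le\theta$ and $e=|y|/t+t^{-2}$, and apply Lemma~\ref{lem:balance}. The step is $O(1/t)$, and (\ref{eq:step}) gives
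\[
\delta=\frac{s_h(v)}{tg'(r)}+O(e).
\]
Hence the curvature term is $qg''(r)s_h(v)^2/(2tg'(r)^2)+O(e)$. For large $t$, the maximum $H^+$ is attained in $N_h^+(v)$, and all members of this set have the same potential throughout $I$. The same holds for $H^-$ and $N^-_h(v)$. Expanding $h_{x_\pm}$ around $x$, we obtain
\[
xH^++(1-x)H^-=F_xh_x(v)-q\,\delta\,\dot s_h(v)+F_{r,h}k(v)/t+O(e).
\]
Substitute in (\ref{eq:expand}), and use $w+F_xh_x=h_x+g(x)$ and $\rho_h+F_{r,h}k=k+c$. This gives
\[
w(v)+\Bal L_t(v,x)=L_t(v,x)+g(x)+c/t+O(e).
\]
On the other hand,
\[
L_{t+1}(v,x)=L_t(v,x)+g(x)-y^4+c/t-\tfrac14t^{-5/4}+O(t^{-2}).
\]
The first expression exceeds the second by $y^4+\frac14t^{-5/4}-O(|y|/t+t^{-2})$. For each constant $C$ we have $\max_y(C|y|/t-y^4)=O(t^{-4/3})$, so the difference is positive for large $t$. Thus (i) holds, and Lemma~\ref{lem:compare} completes the proof.
\end{proof}

To express $c$ directly, fix moves that attain the maxima and minima in $F_{r,h}k$, and let $\omega$ be a stationary distribution of the resulting Markov chain. Averaging the equation for $k$ gives $c=\sum_v\omega(v)\rho_h(v)$.

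\begin{example}
\label{ex:compute}
In Example~\ref{ex:streak}, the map $h_x=(0,x,1+x)$ is a branch at every $r$. We have $s_h=(r,1+r,1+r)$ and $\dot s_h=1$. The second game leaves no choices and is an irreducible Markov chain, so the equation for $k$ and $c$ is solvable. Since $\omega(0)=1-r$, we get $\sum\omega s_h=2r$ and $\sum\omega s_h^2=r+3r^2$. Therefore
\[
c=r(1-r)\Big(\frac{r+3r^2}{4r^2}-1\Big)=\frac{(1-r)^2}{4}.
\]
\end{example}

\subsection{The exceptional ratios}
At a ratio in $X$, the potentials on the two sides need not agree in the limit. We use one function away from $r$, and bridge the gap with a second function that is strongly convex in the ratio.

\begin{lemma}
\label{lem:exceptional}
Let $r\in(0,1)$. If $g'_-(r)<g'_+(r)$, then $\lVal_T(v,r)\ge Tg(r)+\Omega(\sqrt T)$. If $g'_-(r)=g'_+(r)$, then $\lVal_T(v,r)\ge Tg(r)-O(T^{1/6})$.
\end{lemma}
\begin{proof}
Shift the weights so that $g(r)=0$. Write $g'_\pm(r)=a\pm\mu$, where $a>0$ and $\mu\ge0$. By Lemma~\ref{lem:branch}(a), $g(x)=ay+\mu|y|+O(y^2)$. So we can choose $D>0$ and then $\theta$ such that $\gamma(x)=ay-Dy^2$ satisfies
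\[
g(x)\ge\gamma(x)+\mu|y|+y^2\quad\text{and}\quad\gamma'(x)\ge a/2\qquad\text{on } I.
\]
We may also assume that there are potentials $h_x\in\Pot(x)$, for $x\in I$, that are Lipschitz in $x$ on each side of $r$. Fix $K\ge\max\{256a/q,\ 2\sup_x\|h_x\|\}$, and let
\[
(\eta_t,B_t)=\begin{cases}(\lambda t^{-1/2},\ 0)&\text{if }\mu>0,\\ (t^{-2/3},\ K't^{1/6})&\text{if }\mu=0.\end{cases}
\]
Here $\lambda>0$ is a sufficiently small constant and $K'$ is a sufficiently large one. The constants in the $O(\cdot)$ terms of the three claims below do not depend on them, and all claims are for large $t$. The quantity $\kappa_t=Kt\eta_t^2$ equals $K\lambda^2$ or tends to $0$, so we may take it as small as we wish. With $p_t=r+5\eta_t$, define
\begin{align*}
M_t(v,x)&=t\gamma(x)+Kt^2\eta_t(y^2+10\eta_t^2)-B_t+h_{p_t}(v),\\
Q_t(v,x)&=t\gamma(x)+R_t(x)-B_t+h_x(v),\qquad\text{where } R_t(x)=7Kt^{3/2}\eta_t^2\tanh(\sqrt t\,|y|).
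\end{align*}
Let $L_t=\max(M_t,Q_t)$ for $|y|\le4\eta_t$, and $L_t=Q_t$ elsewhere.

\begin{claim}
$M_t\ge Q_t$ for $|y|\le\eta_t$, and $M_t\le Q_t$ for $3\eta_t\le|y|\le4\eta_t$.
\end{claim}
Put $z=|y|/\eta_t$ and $\nu=\sqrt t\,\eta_t$. Then
\[
M_t-Q_t=Kt^2\eta_t^3\big(z^2+10-7\tanh(\nu z)/\nu\big)+h_{p_t}-h_x.
\]
Since $\nu$ is small, for $z\le4$ the bracket is within $1$ of $(z-2)(z-5)$. So it is at least $3$ on $[0,1]$ and at most $-1$ on $[3,4]$. The claim follows from $Kt^2\eta_t^3\ge K\ge\|h_{p_t}-h_x\|$.

\begin{claim}
The family $M$ is sound for $|y|\le3\eta_t$, with a step for which $|x_\pm-r|\le4\eta_t$.
\end{claim}
Apply Lemma~\ref{lem:balance} with $H=h_{p_t}$, which does not depend on $x$, and let $s=s_H(v)$. For $|y|\le4\eta_t$ we have $at/2\le\Phi'\le2at$ and $\Phi''=2Kt^2\eta_t-2Dt\ge Kt^2\eta_t$. The step is $O(1/t)=o(\eta_t)$, and by (\ref{eq:step}) it is at least $s/(2at)$. As $x(1-x)\ge q/2$, the curvature term is at least $qK\eta_ts^2/(16a^2)\ge16\eta_ts^2/a$. Also, $w+F_xH=H+g(p_t)+(x-p_t)s_H$ and $x-p_t\ge-8\eta_t$. Therefore
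\[
w(v)+\Bal M_t(v,x)-M_t(v,x)\ \ge\ g(p_t)-8\eta_ts+16\eta_ts^2/a\ \ge\ g(p_t)-a\eta_t\ \ge\ (4a-o(1))\eta_t.
\]
On the other hand, $B_t$ is non-decreasing and $\|h_{p_{t+1}}-h_{p_t}\|=O(\eta_t/t)$, so
\[
M_{t+1}(v,x)-M_t(v,x)\le\gamma(x)+O(\kappa_t\eta_t+\eta_t/t)\le\big(3a+O(\kappa_t)+o(1)\big)\eta_t.
\]
The claim follows since $\kappa_t$ is small.

\begin{claim}
The family $Q$ is sound for $\eta_{t+1}\le|y|\le\theta$.
\end{claim}
Apply Lemma~\ref{lem:balance} with $H(u,x)=h_x(u)$. Since $|R_t'|\le7\kappa_tt$, we have $\Phi'\ge at/4$ on either side of $r$. The interval in that lemma has length $O(1/t)=o(|y|)$, so it lies on one side of $r$. Let $e=K\sqrt t\,\eta_t^2\min(1,\sqrt t\,|y|)$. For $z\ge0$, each of $\tanh z$, $z\tanh'z$, and $\tanh''z$ is $O(\min(1,z))$. It follows that $R_{t+1}(x)-R_t(x)=O(e)$ and that the curvature term is $O(e+1/t)$. Moreover, $xH^++(1-x)H^-=F_xh_x(v)+O(1/t)$. Using $g(x)-\gamma(x)\ge\mu|y|$, we get
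\[
w(v)+\Bal Q_t(v,x)-Q_{t+1}(v,x)\ge\mu|y|+(B_{t+1}-B_t)-O(e+1/t).
\]
If $\mu>0$, then $e\le\kappa_t|y|$ and $1/t=o(|y|)$, so the right-hand side is positive for small $\lambda$. If $\mu=0$, then $e\le Kt^{-5/6}$ and $B_{t+1}-B_t\sim K't^{-5/6}/6$, so it is positive for large $K'$. This proves the claim.

\smallskip
By the first claim, either $L_{t+1}(v,x)=M_{t+1}(v,x)$ and $|y|\le3\eta_{t+1}\le3\eta_t$, or $L_{t+1}(v,x)=Q_{t+1}(v,x)$ and $|y|\ge\eta_{t+1}$. For $|y|\le\theta$, the corresponding family is sound at $(t,v,x)$, and $L_t$ dominates it at $x_\pm$. So $L$ is sound there. For $|y|>\theta$ we have $L_t\le t(g(x)-\theta^2)+O(\sqrt t)$. Lemma~\ref{lem:compare} now gives
\[
\lVal_T(v,r)\ge M_T(v,r)-O(1)=10KT^2\eta_T^3-B_T-O(1).
\]
This is $10K\lambda^3\sqrt T-O(1)$ if $\mu>0$, and $-O(T^{1/6})$ if $\mu=0$.
\end{proof}

\subsection{Putting the pieces together}

\begin{theorem}
\label{thm:main}
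Let $\G$ be a strongly-connected poorman game and $g(x)=\MP(\RT^x(\G))$. There are a finite set $X\subset(0,1)$ and a function $c:(0,1)\setminus X\to\R$ such that the following hold for every vertex $v$ and every fixed $r\in(0,1)$, as $T\to\infty$.
\begin{enumerate}
\item If $r\notin X$, then $\Val_T(v,r)=Tg(r)+c(r)\ln T+O(1)$. If $\G$ is not trivial, $c(r)$ is the mean-payoff value of the second random-turn game with the weights (\ref{eq:rho}), for a suitable potential and branch.
\item If $g'_-(r)\ne g'_+(r)$, then $|\Val_T(v,r)-Tg(r)|=\Theta(\sqrt T)$, and for large $T$ the difference has the sign of $g'_+(r)-g'_-(r)$.
\item If $g'_-(r)=g'_+(r)$, then $\Val_T(v,r)=Tg(r)+O(T^{1/6})$.
\end{enumerate}
\end{theorem}
\begin{proof}
For a trivial game, take $X=\emptyset$ and $c=0$. Otherwise take $X$ from Lemma~\ref{lem:branch}(b). For $r\notin X$, the map $h\mapsto\rho_h$ is continuous on $\Pot(r)$. Lemma~\ref{lem:select} with $\sigma=1$ gives a solution of $k+c=\rho_h+F_{r,h}k$, and Lemma~\ref{lem:log} gives the expansion. The argument of Lemma~\ref{lem:basic}(b) shows that $c$ is the value of the second game from every vertex.

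For the second item, duality reverses the sign of $g'_+-g'_-$, so we may assume that it is positive. Lemma~\ref{lem:exceptional} and the dual of Lemma~\ref{lem:coarse} then give
\[
Tg(r)+\Omega(\sqrt T)\le\lVal_T(v,r)\le\uVal_T(v,r)\le Tg(r)+O(\sqrt T).
\]
For the third item, apply Lemma~\ref{lem:exceptional} to $\G$ and to its dual.
\end{proof}

\subsection{A game that attains the exponent $1/6$}
The game consists of two copies of Example~\ref{ex:pause} with different stakes, and changing copies is costly. For $i\in\{2,3\}$, take vertices $\va_i,\vb_i,\vd_i,\ve_i$ with weights $i,-i,0,-1$. Each of $\va_i,\vb_i,\ve_i$ has the neighbors $\va_i,\vb_i,\vd_i,\ve_{5-i}$. The only neighbor of $\vd_i$ is $\va_i$. The graph is strongly connected. Min prefers the low stakes when the ratio is above $\frac12$, and the high stakes when it is below.

\begin{theorem}
\label{thm:sixth}
In this game, $g(\frac12)=0$ and $g$ is differentiable at $\frac12$. For every $v$, the value $\Val_T(v,\frac12)$ is positive for large $T$ and is $\Theta(T^{1/6})$.
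\end{theorem}
\begin{proof}
Let $r=\frac12$ and let $|y|$ be small. Set $h(v)=w(v)+C_i$ for $v\in\{\va_i,\vb_i,\ve_i\}$, and $h(\vd_i)=i+C_i-g$, where
\[
(g,C_2,C_3)=\Big(4y,\ 0,\ \frac1{1-x}\Big)\ \text{ for } y\ge0,\qquad
(g,C_2,C_3)=\Big(\frac{6y}{1+x},\ \frac{2-3x}{1-x},\ 0\Big)\ \text{ for } y\le0.
\]
In the first case, the maximizing neighbor in copy $i$ is $\va_i$, and the minimizing neighbors in copies $2$ and $3$ are $\vb_2$ and $\ve_2$. In the second case, the maximizing neighbor is $\vd_i$, and the minimizing neighbors are $\ve_3$ and $\vb_3$. Substitution gives $h+g=w+F_xh$, so these formulas describe $g(x)$ by Lemma~\ref{lem:basic}(b). Both one-sided derivatives at $\frac12$ equal $4$, and Theorem~\ref{thm:main} gives the upper bound.

For the lower bound, take $\theta$ small and let $\gamma(x)=4y-4y^2$. Then $\gamma<g$ on $I\setminus\{r\}$. Define
\[
\Gamma_i(x)=2iy+x\max(0,-\gamma(x))-\gamma(x)=
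\begin{cases}(2i-4)y+4y^2&\text{if }y\ge0,\\(2i-6)y+2y^2+4y^3&\text{if }y\le0.\end{cases}
\]
Thus $\Gamma_i\ge0$ on $I$. Moreover, $\Gamma_2\ge2|y|$ for $y\le0$, and $\Gamma_3\ge2|y|$ for $y\ge0$. This measures what Min loses per round by staying in the wrong copy.

Fix a smooth $\varphi:\R\to[0,\infty)$ with $|\varphi'|\le1$ and $\varphi(\zeta)=|\zeta|$ for $|\zeta|\ge1$. Let $z_2=-3$ and $z_3=3$. For a small constant $\epsilon\in(0,\frac1{48}]$, put
\[
\zeta=t^{2/3}y-z_i,\qquad \Psi_i(t,x)=\epsilon\,t^{1/6}\exp\big(-4t^{-1/6}\varphi(\zeta)\big),\qquad \Phi_i(t,x)=t\gamma(x)+\Psi_i(t,x)-t^{1/12}.
\]
We have $|\Psi_2-\Psi_3|\le24\epsilon\le\frac12$. Differentiation gives
\begin{gather*}
|\partial_x\ln\Psi_i|\le4\sqrt t,\qquad
\partial_x^2\Psi_i=\big(16t\,\varphi'(\zeta)^2-4t^{7/6}\varphi''(\zeta)\big)\Psi_i,\\
\partial_t\ln\Psi_i=\frac1t\Big(\frac16-2t^{-1/6}\varphi(\zeta)+O(t^{-1/6})\Big).
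\end{gather*}
In particular, for large $t$ we have $\partial_t\Psi_i\le\Psi_i/(5t)$ and $\partial_t\ln\Psi_i=O(t^{-1/2})$. Hence changing $t$ by at most $1$ and $x$ by $O(1/t)$ multiplies $\Psi_i$ by $1+o(1)$.

Let $L_t(v,x)=w(v)+\Phi_i(t,x)$ for $v\in\{\va_i,\vb_i,\ve_i\}$, and let $L_t(\vd_i,x)=L_{t-1}(\va_i,x)$. Condition (ii) of Lemma~\ref{lem:compare} holds since $\gamma<g$ away from $r$. Soundness at $\vd_i$ holds with the step $0$.

Let $v\in\{\va_i,\vb_i,\ve_i\}$, and write $\Delta_t=\Phi_i(t+1,\cdot)-\Phi_i(t,\cdot)$. Apply Lemma~\ref{lem:balance} with $\Phi=\Phi_i(t,\cdot)$. For large $t$ we have $3t\le\Phi'\le5t$ and
\[
H(\va_i,\cdot)=i,\quad H(\vb_i,\cdot)=-i,\quad H(\vd_i,\cdot)=i-\Delta_{t-1}\in[i-1,i+1],\quad H(\ve_{5-i},\cdot)\in[-\tfrac32,-\tfrac12].
\]
So $H^+=i+\max(0,-\Delta_{t-1}(x_-))$ and $H^-=-i$, and (\ref{eq:step}) gives $4/(5t)\le\delta\le3/t$. Writing $\Psi=\Psi_i(t,x)$, the estimates above yield
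\[
\Delta_t(x)\le\gamma(x)+\frac{\Psi}{4t}-\frac{t^{-11/12}}{13},\qquad \Delta_{t-1}(x_-)\le\gamma(x)+\frac{\Psi}{4t}+O(1/t).
\]
Let $Z$ be the curvature term. By (\ref{eq:expand}),
\begin{align*}
w(v)+\Bal L_t(v,x)-L_{t+1}(v,x)&=Z+2iy+x\max(0,-\Delta_{t-1}(x_-))-\Delta_t(x)\\
&\ge Z+\Gamma_i(x)-\frac{\Psi}{2t}+\frac{t^{-11/12}}{13}-O(1/t).
\end{align*}
We show that the last expression is positive for large $t$.

Suppose $|\zeta|\ge2$. Then $\Phi''(\xi')=(16+o(1))t\Psi-8t$. Since $x(1-x)\ge\frac15$ and $4/(5t)\le\delta\le3/t$, we get $Z\ge\Psi/t-O(1/t)$. Together with $\Gamma_i\ge0$, this suffices.

Suppose $|\zeta|\le2$. Then $y\le-t^{-2/3}$ if $i=2$, and $y\ge t^{-2/3}$ if $i=3$. So $\Gamma_i(x)\ge2t^{-2/3}$. Also $\Psi/t\le t^{-5/6}$, and $Z\ge-O(\epsilon t^{-2/3}+1/t)$ with a constant that does not depend on $\epsilon$. This suffices when $\epsilon$ is small.

Lemma~\ref{lem:compare} now gives $\lVal_T(v,\frac12)\ge L_T(v,\frac12)-O(1)=(\epsilon-o(1))T^{1/6}$.
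\end{proof}

\section{Infinite-Duration Poorman Games}
The strategies above use the horizon $T$. We now ask for one strategy that performs well at all times, and determine the trade-off between the surplus ratio and the credit. Finite credit implies a mean payoff of at least $g(r)$, so the following theorem and its dual contain Theorem~\ref{thm:AHI} for $r\in(0,1)$.

\begin{theorem}
\label{thm:credit}
Let $\G$ be a strongly-connected poorman game and $r\in(0,1)$. There is a number $A(r)$ such that for every vertex $v$,
\[
\lim_{\epsilon\to0^+}\epsilon\cdot\Cr(v,r,\epsilon)=A(r).
\]
If $\G$ is trivial, then $A(r)=0$. Otherwise $A(r)>0$, and it is the unique $A$ for which there are $h\in\Pot(r)$ and $k\in\R^V$ with
\begin{equation}
\label{eq:A}
k=A\,s_h-r(1-r)\,s_h^2+F_{r,h}k.
\end{equation}
\end{theorem}
\begin{proof}
In a trivial game the credit is bounded, so assume that $\G$ is not trivial. Shift the weights so that $g(r)=0$. Lemma~\ref{lem:select}, with $\rho(h)=-qs_h^2$ and $\sigma(h)=s_h$, shows that (\ref{eq:A}) has a solution. Fix any solution $(A,h,k)$ and write $s=s_h$. We prove that the limit equals $A$, which also gives uniqueness.

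First, $A>0$. Otherwise, the dual form of Lemma~\ref{lem:strict}, applied to the zero vector, gives $k'$ and $c>0$ with $k'-c\ge As-qs^2+F_{r,h}k'$. This contradicts (\ref{eq:A}) at a vertex that maximizes $k-k'$.

The strategies of both players are based on one computation. Fix $a>0$ and $k'\in\R^V$. For a shift $\alpha\ge0$, write $y=x-r+\alpha$ and, for $y>0$, let
\[
L(v,x)=\underbrace{-a/y}_{\Phi(x)}\ +\ \underbrace{h(v)+yk'(v)/a}_{H(v,x)}.
\]
Let $\theta$ be small, and suppose that $0<y\le\theta$ and $y\ge\alpha/2$. Then $|x-r|\le y$. Within distance $y/2$ of $x$ we have $\Phi'\ge a/(4y^2)$, so Lemma~\ref{lem:balance} gives a step $\delta=O(y^2)$, which is at most $y/2$. By (\ref{eq:step}), $\delta=y^2(s(v)+O(y))/a$. Hence the curvature term is $-qs(v)^2y/a+O(y^2)$. Moreover, $xH^++(1-x)H^-=F_xh(v)+yF_{r,h}k'(v)/a+O(y^2)$, and $w+F_xh=h+(y-\alpha)s$. Altogether,
\begin{equation}
\label{eq:energy}
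w(v)+\Bal L(v,x)-L(v,x)=\frac ya\big(as-qs^2+F_{r,h}k'-k'\big)(v)-\alpha s(v)+O(y^2).
\end{equation}
Neither $\theta$ nor the implied constants depend on $\alpha$ or $\epsilon$.

\begin{claim}
For every $a>A$, we have $\Cr(v,r,\epsilon)\le a/\epsilon+O(1)$.
\end{claim}
By (\ref{eq:A}) and Lemma~\ref{lem:strict}, choose $k'$ and $c>0$ with $k'+c\le as-qs^2+F_{r,h}k'$. Take $\alpha=0$, and $\theta$ so small that (\ref{eq:energy}) is non-negative. Max maintains a lower bound $x_n>r$ on the ratio, starting from $x_0=r+\epsilon$. He bids according to Lemma~\ref{lem:bid} with the step above, and upon winning he moves to a neighbor that maximizes $L(\cdot,x_-)$. Up to and including the first time at which $x_n>r+\theta$, the quantity $\En(\pi^n)+L(v_n,x_n)$ is non-decreasing. Since $L$ is bounded from above, $\En(\pi^n)\ge-a/\epsilon-O(1)$ during this period. If the period ends, he switches to Lemma~\ref{lem:coarse} with $p=r$ and $x=r+\theta$. This costs a further amount that does not depend on $\epsilon$.

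\begin{claim}
For every $a\in(0,A)$, when the ratio is $r+\epsilon$, Min guarantees that $\En(\pi^n)\le-a/\epsilon+O(1)$ for some $n$.
\end{claim}
By the dual form of Lemma~\ref{lem:strict}, choose $k'$ and $c>0$ with $k'-c\ge as-qs^2+F_{r,h}k'$. Take $\alpha=\epsilon^2$, and $\theta$ so small that (\ref{eq:energy}) is at most $-cy/(2a)$. Min maintains an upper bound $x_n$ on the ratio, starting from $x_0=r+\epsilon$. He bids according to Lemma~\ref{lem:bid} with the step above, and upon winning he moves to a neighbor that minimizes $L(\cdot,x_+)$. The quantity $\En(\pi^n)+L(v_n,x_n)$ starts at $-a/(\epsilon+\epsilon^2)+O(1)=-a/\epsilon+O(1)$. While $y_n=x_n-r+\alpha$ lies in $[\alpha/2,\theta]$, it decreases by at least $c\alpha/(4a)$ per round. There are three possibilities.
\begin{itemize}
\item The sequence $y_n$ never leaves this interval. Then $L$ stays bounded, so the energy tends to $-\infty$.
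\item It leaves above $\theta$. At that moment $L=O(1)$, so the energy is at most $-a/\epsilon+O(1)$.
\item It leaves below $\alpha/2$. Then the ratio is below $r$. By Lemma~\ref{lem:branch}(a), $g$ is strictly increasing, so the dual of Lemma~\ref{lem:coarse} lets Min drive the energy to $-\infty$.
\end{itemize}
This proves the claim. Letting $a$ tend to $A$ from both sides proves the theorem.
\end{proof}

\begin{example}
Averaging (\ref{eq:A}) as before gives $A\sum\omega s_h=q\sum\omega s_h^2$. For the game of Example~\ref{ex:streak}, the sums in Example~\ref{ex:compute} give $A(r)=\frac12r(1-r)(1+3r)$. For the game with two vertices of weights $\pm1$ and all four edges, $s_h=2$ and $A(\frac12)=\frac12$. This agrees with the exact threshold ratio $\frac12+\frac1{2z+2}$ for initial energy $z$, due to \cite{LLPSU99} and recalled in \cite{AHI18}.\hfill\qed
\end{example}

\section{Discussion}
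Strongly-connected poorman games and random-turn games agree to first order, and we have shown how they separate at the next order. At all but finitely many ratios, the correction is logarithmic up to a bounded term, and its coefficient is again the value of a random-turn game. Corrections of order $\sqrt T$ occur exactly at the corners of $g$. Elsewhere, the largest possible order is $T^{1/6}$. The same method gives the leading constant of the credit in the infinite game.

Several questions remain. At a corner we determine the order and the sign of the correction, but we do not show that it converges after division by $\sqrt T$. At the finitely many exceptional ratios where $g$ is differentiable, our bound is tight in the worst case, and we do not know whether orders strictly between $\ln T$ and $T^{1/6}$ occur. Our constants depend on the game and on $r$, and it would be interesting to describe the transition between the regimes as $r$ approaches an exceptional ratio. Finally, we have not treated graphs that are not strongly connected, nor all-pay bidding \cite{AJZ21}, where mixed strategies add fluctuations of their own.

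\end{document}
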